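# Finding the Border of a Monotone Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a monotone Boolean function from membership queries is one of the oldest problems of exact learning. An exact learner must query every point of the *border* of the function, that is, its minimal true and maximal false points. For $n$ variables and a border of size $m$, the best known general upper bound has been $O(mn)$ queries since 1984. In this work we give a deterministic algorithm that asks $O(m\log(mn))$ queries. We show that this is optimal whenever $m$ is polynomial in $n$, so the query complexity in that range is $\Theta(m\log n)$. A randomized variant asks $O(m\log m\log n)$ queries and runs in quasi-polynomial time. Our method encloses the unknown part of the border in a band of undecided points, in which only about $\log m$ coordinates of a border point are in doubt. We also show that only $(mn)^{O(m)}$ monotone functions have a border of size $m$. Finally, we prove that the optimal competitive ratio over all border sizes is $\Omega(\sqrt{n/\log n})$. The previous lower bound was logarithmic.

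**Keywords:** Exact learning, Membership queries, Monotone functions, Negative border, Competitive analysis.

## 1 Introduction

Many discovery tasks ask for the boundary of a monotone property that is expensive to test. Consider an engineer who wants to know which combinations of $n$ components make a system fail. Adding components never repairs a failure, and testing a combination takes one experiment. A complete answer lists the minimal failing and the maximal working combinations. An analyst mining frequent itemsets has the same task, with a support computation in place of the experiment.

The common model is a monotone function $f:\{0,1\}^n\to\{0,1\}$ that can be evaluated at points of the learner's choice. Let $m$ be the size of its border. This is also the total size of its prime DNF and prime CNF. Changing $f$ at one border point keeps it monotone, so a learner that never errs must ask at least $m$ queries [16, 14]. The question is how close to $m$ one can get.

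The classical method [9] takes a point whose value is not yet implied and moves it to the border one coordinate at a time. This costs up to $n+1$ queries per border point. Binary search helps only when the terms or the clauses of $f$ are short. For example,

$$x_1\wedge(x_2\vee(x_3\wedge(x_4\vee\cdots)))$$

has $m=n+1$, but its terms and clauses have average length $\Theta(n)$. For $n=10^5$ the classical bound is about $5\cdot10^9$ queries. The bound proved here is below $1.2\cdot10^7$.

Our method resembles an idea that Riondato and Vandin [18] used for a statistical problem, the control of false positives among frequent itemsets. Only the negative border of the true frequent itemsets matters to them. That border is unknown, so they enclose it in a computable band of undecided itemsets and measure complexity inside the band. Dimension $d$ requires about $2^d$ itemsets, so they pay for the logarithm of a count and not for the number of items. We follow them in focusing on the border, but we count queries. The proofs are different and use none of their theorems.

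### 1.1 Our contributions.

Logarithms are in base 2.

- We give a deterministic algorithm that learns every monotone function with at most $m(2\log n+4\log m+14)$ queries, without knowing $m$ (Thm. 4). It is not time-efficient.
- We give a zero-error randomized algorithm that asks $O(m\log m\log n)$ queries in expectation and runs in time $\mathrm{poly}(n)\,m^{o(\log m)}$ (Thm. 3).
- We show that at most $(20mn)^m$ monotone functions have a border of size $m$ (Thm. 2). Listing the border points gives only $2^{O(mn)}$.
- We prove a lower bound of $\Omega\big(m(\log n+\sqrt{\log m/\log\log m})\big)$ queries for $4\le m\le2^{n/3}$, also against randomized learners (Thm. 5).

These results settle the query complexity, up to a constant factor, for borders of polynomial size. They also show that the competitive ratio studied by Kurz [14] is polynomial in $n$. We do not determine its exponent, which lies between $1/2$ and $1$.

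**Outline.** Sect. 2 reviews earlier work and Sect. 3 fixes the notation. Sect. 4 studies the band and counts the functions with a small border. The algorithms are in Sect. 5, the lower bounds in Sect. 6, and the remaining questions in Sect. 7.

## 2 Previous work

Hansel [11] determined the worst-case number of queries over all monotone functions, which is exponential in $n$. Gainanov [9] gave the first bound of the form $O(mn)$. The same factor $n$ appears in the algorithms of Bioch and Ibaraki [3] and Bshouty et al. [5], and in the Dualize and Advance algorithm of Gunopulos et al. [10]. It can be charged to just one of the two sides of the border, which does not help when the sides have similar sizes. Ehlers [6] proved a bound of this kind for grids. Abasi, Bshouty and Mazzawi [1] obtained better bounds when all terms are short. We assume nothing about term lengths.

Kurz [14] defined $c_n^\star$ as the least $c$ such that some deterministic learner asks at most $c\cdot m(f)$ queries on every monotone $f$ in $n$ variables. He recorded the bounds $(1-o(1))\log n\le c_n^\star\le n$, and singled out the functions with a small border as the main challenge. We know of no later improvement on either side. Boros, Erdős and Turán [4] recently studied the structure of the border, with different aims.

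Several of our ingredients have precedents:

- Shrinking a set by binary search is standard [17]. So is skipping elements already known to be necessary, in the enumeration of minimal unsatisfiable subsets [2]. Our contribution is a choice of starting point for which almost all necessary elements can be skipped.
- Lemma 3 is a version, for an arbitrary subset of the cube, of the inequality $\sum_S2^{-|S|}\ge1$ of Fredman and Khachiyan [8]. Its split into free and forced coordinates recalls the coding lemma of Paturi, Pudlák and Zane [19].
- Extending border points one variable at a time, as in Thm. 2, is familiar from dualization [7].
- The weights in Thm. 4 follow the halving method [15, 12].
- The lower bounds use the monotone address function [20] and a random DNF in the spirit of Talagrand [13].

## 3 Preliminaries

### 3.1 Monotone functions and their borders.

We order $\{0,1\}^n$ coordinatewise. We write $|x|$ for the weight of $x$, $e_i$ for the $i$-th unit vector, and $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$. A set $V\subseteq\{0,1\}^n$ is *convex* if $x\le y\le z$ and $x,z\in V$ imply $y\in V$.

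**Definition 1.** Let $V$ be convex and let $g:V\to\{0,1\}$ be nondecreasing. The *border* $B(g)$ consists of the minimal elements of $g^{-1}(1)$ and the maximal elements of $g^{-1}(0)$. We set $m(g)=|B(g)|$. For $z\in B(g)$ with $g(z)=b$, let $S(z)=\{i:z_i=b\}$. The *cell* of $z$ is

$$C(z)=\{x\in V: x_i=b\text{ for all }i\in S(z)\}.$$

The cell of a true border point is the set of points above it, and the cell of a false one is the set of points below it. The cells cover $V$, and $g$ is constant on each. Unless stated otherwise, $V$ is the whole cube.

**Goal.** A *query* at $x$ returns $f(x)$. We want to find $B(f)$ with few queries. Let $Q(n,m)$ be the least $q$ such that some randomized learner, asking at most $q$ queries, outputs $f$ with probability at least $1/2$ for every monotone $f$ in $n$ variables with $m(f)\le m$.

### 3.2 Monotone duality.

Monotone DNFs $\varphi,\psi$ are *dual* if $\varphi(x)=1-\psi(\bar x)$ for all $x$, where $\bar x$ is the complement of $x$. We use the following result only to bound running time.

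**Theorem 1 ([8]).** Whether two monotone DNFs in $n$ variables, with $k$ terms in total, are dual can be decided in time $\mathrm{poly}(n)\,k^{o(\log k)}$.

## 4 The band of a partial border

In this section we describe what remains unknown after part of the border has been found.

**Definition 2.** For $g$ monotone on a convex set $V$ and $K\subseteq B(g)$, the *band* of $K$ is

$$V_K=V\setminus\bigcup_{z\in K}C(z).$$

**Lemma 1.** The band $V_K$ is convex, and the border of the restriction of $g$ to $V_K$ is $B(g)\setminus K$. In particular, $V_K=\emptyset$ if and only if $K=B(g)$.

*Proof.* The band is the intersection of $V$ with a down-set and an up-set, so it is convex. Its true points are the true points of $V$ that lie above no true member of $K$. This set is closed downward within $g^{-1}(1)$. Its minimal elements are therefore the minimal true points of $g$ that it contains, and these are the ones outside $K$. False points are symmetric. ∎

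**Definition 3.** Let $x\in U\subseteq\{0,1\}^n$. Coordinate $i$ is *open* at $x$ if some $y\in U$ agrees with $x$ on $[i-1]$ and has $y_i\ne x_i$. Otherwise it is *closed*. Let $\mathrm{op}(x)$ be the set of open coordinates. For $g$ monotone on the cube, let

$$w_g(x)=\max\{|S(z)\cap\mathrm{op}(x)| : z\in B(g),\ x\in C(z)\}.$$

Both $\mathrm{op}$ and $w_g$ depend on $U$, which will be the current band. The next lemma shows that closed coordinates need no queries.

**Lemma 2.** Let $f$ be monotone on the cube, let $U$ be the band of $K\subseteq B(f)$, and let $x\in U$. If $i$ is closed at $x$ and $x_i=f(x)$, then flipping coordinate $i$ of $x$ changes the value of $f$.

*Proof.* Let $x'$ be the flipped point. Since $i$ is closed, $x'\notin U$, so $x'\in C(z)$ for some $z\in K$. As $x\notin C(z)$, we have $i\in S(z)$. Hence $f(x')=f(z)=x'_i=1-f(x)$. ∎

For nonempty $U$, define a distribution $\nu_U$ on $U$ by choosing $x_1,\dots,x_n$ in order. If both values of $x_i$ extend the current prefix to a point of $U$, toss a fair coin. Otherwise take the only value that does. The coin is tossed exactly at the open coordinates of the outcome.

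**Lemma 3.** For every nonempty $U\subseteq\{0,1\}^n$ and every $g$ monotone on the cube,

$$\mathbf E_{x\sim\nu_U}\big[2^{w_g(x)}\big]\le m(g).$$

*Proof.* Fix $z\in B(g)$ and let $b=g(z)$ and $S=S(z)$. Define

$$Z_i=\mathbf 1[x_j=b\text{ for all }j\in S\cap[i]]\cdot2^{|S\cap\mathrm{op}(x)\cap[i]|},$$

so that $Z_0=1$. Condition on $x_1,\dots,x_{i-1}$. This determines $Z_{i-1}$ and whether $i$ is open.

- If $i\notin S$, then $Z_i=Z_{i-1}$.
- If $i\in S$ is closed, then $Z_i\le Z_{i-1}$.
- If $i\in S$ is open, then $Z_i$ is $2Z_{i-1}$ or $0$ with equal probability.

Thus $\mathbf E[Z_n]\le1$. Finally, $2^{w_g(x)}$ is at most the sum of the variables $Z_n$ over all $z\in B(g)$. ∎

The bound does not depend on the lengths of the terms and clauses of $g$, or on how small $U$ is.

### 4.1 Counting the functions with a small border.

Fix $n$. For $m\ge1$, let $N_m$ be the maximum, over convex $V\subseteq\{0,1\}^n$, of the number of monotone functions $g$ on $V$ with $m(g)=m$. Allowing all convex domains lets us recurse into bands.

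**Theorem 2.** $N_m\le(20mn)^m$.

*Proof.* We show that

$$N_m\le2^m+2n\sum_{k=1}^{m-1}\binom mkN_kN_{m-k}.\tag{1}$$

Fix $V$. Call an edge of the cube *sensitive* for $g$ if both its ends are in $V$ and $g$ differs on them.

*Functions with no sensitive edge.* Such a function is constant on each connected component of the subgraph induced on $V$. By convexity, every point of $V$ is joined inside $V$ to a border point whose cell contains it. So if such a function exists, $V$ has at most $m$ components. There are therefore at most $2^m$ such functions.

*Functions with a sensitive edge.* Let the edge be $\{u,u+e_i\}$. Let $\alpha$ be the number of false border points with $z_i=0$, and $\beta$ the number of true border points with $z_i=1$. A minimal true point below $u+e_i$ is not below $u$, so $\beta\ge1$. Symmetrically, $\alpha\ge1$. Complementing all inputs and the output exchanges $\alpha$ and $\beta$. At the price of a factor 2 in the count, we may assume $\alpha\le\beta$.

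Let $g_0$ be the restriction of $g$ to the convex set $V^0=\{x\in V:x_i=0\}$, and let $k=m(g_0)\ge1$. Every true point of $B(g_0)$ is in $B(g)$, because all points of $V$ below it lie in $V^0$.

Let $y$ be a false point of $B(g_0)$ that is not in $B(g)$. We claim that $y+e_i\in B(g)$. There is a false $y'>y$ in $V$, and necessarily $y'_i=1$. So $y+e_i$ is in $V$ by convexity, and it is false. If $y''\ge y+e_i$ is a false point of $V$, then $y''-e_i$ is a false point of $V^0$ that is at least $y$. It must equal $y$, which proves the claim.

Replace each such $y$ by $y+e_i$, and keep the other points of $B(g_0)$. This gives a set $K\subseteq B(g)$ with $|K|=k$. It contains no true point with $z_i=1$, so $m-k\ge\beta\ge1$. The false points that were kept number at most $\alpha\le\beta\le m-k$.

The function $g$ is now determined by the following data.

1. The direction $i$, with $n$ choices, and the number $k\in[m-1]$.
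2. The function $g_0$, with at most $N_k$ choices.
3. The set of false points of $B(g_0)$ that were kept. By Vandermonde's identity, the number of choices is at most $\sum_{a\le m-k}\binom ka\le\binom mk$.
4. The restriction of $g$ to $V_K$. The previous data determine $K$, its values, and $V_K$. By Lemma 1 there are at most $N_{m-k}$ choices.

This proves (1).

Put $t_m=N_m/m!$. Since $2^m/m!\le2$, inequality (1) gives $t_m\le2+2n\sum_{k=1}^{m-1}t_kt_{m-k}$. Let $\mathrm{Cat}_j\le4^j$ be the Catalan numbers. We prove by induction that $t_m\le2(5n)^{m-1}\mathrm{Cat}_{m-1}$. This holds for $m=1$. For $m\ge2$, the Catalan recurrence gives

$$t_m\le2+8n(5n)^{m-2}\mathrm{Cat}_{m-1}\le2(5n)^{m-1}\mathrm{Cat}_{m-1}.$$

Hence $N_m\le2\,m!\,(20n)^{m-1}\le(20mn)^m$. ∎

**Corollary 1.** The class of monotone functions in $n$ variables with $m(f)\le m$ has VC-dimension $O(m\log(mn))$.

*Proof.* By Thm. 2 the class has at most $m(20mn)^m$ members. ∎

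## 5 Finding the border

The intuition is as follows. We keep a set $K\subseteq B(f)$, initially empty, and its band $U$. In each round we choose $x\in U$ and move it to the border. Lemma 2 decides the closed coordinates for free. Lemma 3 says that, for a good choice of $x$, only about $\log m$ of the open ones have to be located.

Given $x\in U$, a round proceeds as follows. Query $b=f(x)$. For $R\subseteq[n]$, let $z^R$ be the point equal to $b$ on $R$ and to $1-b$ elsewhere. Call $R$ *sufficient* for a function $g$ if $g(z^R)=b$. For monotone $g$, supersets of sufficient sets are sufficient. If $R$ is a minimal sufficient set, then $z^R\in B(g)$ and $S(z^R)=R$.

1. Let $R$ be the set of closed coordinates with $x_i=b$. Let $O$ be the set of open coordinates with $x_i=b$.
2. *Search:* find the least $j\in\{0,\dots,n\}$ such that $R\cup(O\cap[j])$ is sufficient for $f$.
3. If $j>0$, add $j$ to $R$ and return to step 2. If $j=0$, add $z^R$ to $K$ and end the round.

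The search is well defined, because $j=n$ gives the set $R\cup O$, whose point is $x$. The algorithm stops when the band is empty.

**Lemma 4.** A round performs at most $w_f(x)+1$ searches and adds a new point of $B(f)$ to $K$. The algorithm stops after exactly $m(f)$ rounds, with $K=B(f)$.

*Proof.* If a search returns $j>0$, then $j\in O\setminus R$ by minimality. After $j$ is added, the set $R\cup(O\cap[j-1])$ is sufficient, so the next search returns a smaller value. The round therefore ends with a sufficient set $R^*$.

We check that $R^*$ is minimal. Suppose that $j$ was added in step 3, and let $R$ be the set just before that. All later additions lie in $O\cap[j-1]$. So $R^*\setminus\{j\}$ is contained in $R\cup(O\cap[j-1])$, which is not sufficient. Suppose instead that $i$ was placed in $R$ in step 1. Then $R^*\setminus\{i\}$ is contained in $\{l:x_l=b\}\setminus\{i\}$, which is not sufficient by Lemma 2.

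Thus $z=z^{R^*}$ is a border point and $x\in C(z)$. It is new because $x\in U$. The number of searches is $|S(z)\cap\mathrm{op}(x)|+1\le w_f(x)+1$. The last claim follows from Lemma 1. ∎

Our first algorithm draws $x$ from $\nu_U$ and performs each search by bisection.

**Theorem 3.** This algorithm always finds $B(f)$. Let $m=m(f)$ and $L=\lceil\log(n+1)\rceil$. The expected number of queries is at most $m+Lm\log(2m)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ the number is at most

$$m+L\big(m\log(2m)+\log(1/\delta)\big).$$

The running time is $\mathrm{poly}(n)\,m^{o(\log m)}$.

*Proof.* Let $\sigma$ be the sum of the values $w_f(x)$ over the $m$ rounds. A search takes at most $L$ queries, so the total is at most $m+L(m+\sigma)$. Applying Lemma 3 in each round, conditionally on the past, gives $\mathbf E[2^\sigma]\le m^m$. The two query bounds follow from Jensen's and Markov's inequalities.

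To test whether $U$ is empty and to sample from $\nu_U$, we must decide $O(n)$ times per round whether $U$ contains a point with a given prefix. Let $\varphi$ and $\psi$ be the monotone DNFs whose terms are the sets $S(z)$ for the true and the false $z\in K$, respectively. The values $\varphi(x)$ and $\psi(\bar x)$ are never both 1, and $U$ is the set where both are 0. So a prefix has no extension in $U$ exactly when the two restricted DNFs are dual. Thm. 1 gives the time bound. ∎

The algorithm runs in time $\mathrm{poly}(n,m)$ if duality can be tested in polynomial time. No learner can achieve that time otherwise [3].

Bisection pays $\log n$ for each of about $m\log m$ searches. By Thm. 2, the outcomes of all searches together carry only $O(m\log(mn))$ bits. Our second algorithm exploits this, and it needs no randomness.

**Theorem 4.** There is a deterministic algorithm that, given only $n$, finds the border of every monotone $f$ with at most

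$$m(2\log n+4\log m+14)$$

queries, where $m=m(f)$.

*Proof.* We keep a weight $W(g)\ge0$ for every monotone $g$ on the cube. Initially $W(g)=\pi(g)$, where

$$\pi(g)=\big(40\,n\,m(g)\big)^{-m(g)}.$$

By Thm. 2, the total weight is at most $\sum_{k\ge1}2^{-k}=1$. After every query we set to zero the weights of all functions that disagree with the answer.

*Choosing $x$.* By Lemma 3 and averaging over $\nu_U$, some $x\in U$ satisfies

$$\sum_gW(g)\,\frac{2^{w_g(x)}}{m(g)}\le\sum_gW(g).$$

Choose the first such $x$ in lexicographic order, and multiply each $W(g)$ by $2^{w_g(x)}/m(g)$. The total weight does not increase. Then run the round from $x$.

*Searching.* Every $g$ of positive weight has $g(x)=b$. So there is a least $j_g\in\{0,\dots,n\}$ such that $R\cup(O\cap[j_g])$ is sufficient for $g$. Let $j$ be a weighted median of these values: the functions with $j_g<j$ hold at most half of the weight, and so do those with $j_g>j$.

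A *probe* tests the sufficiency of $R\cup(O\cap[j])$ and, if $j>0$, of $R\cup(O\cap[j-1])$. It uses at most two queries and reveals whether $j_f$ is below, equal to, or above $j$. If $j_f=j$, the search is over. Otherwise the probe *fails*. All surviving functions then lie on the same side of $j$ as $f$, so the total weight at least halves. We probe again with a new median.

*Counting queries.* The weight of $f$ is never set to zero, so every search ends. Let $F$ be the total number of failed probes, and let $\sigma$ be the sum of $w_f(x)$ over the $m$ rounds. The final weight of $f$ is at most the final total weight, that is,

$$\pi(f)\,2^{\sigma}m^{-m}\le2^{-F}.$$

By Lemma 4 there are at most $\sigma+m$ successful probes. The number of queries is therefore at most

$$m+2(\sigma+m+F)\le3m+2m\log m+2\log\frac1{\pi(f)}.\tag{2}$$

Substituting $\pi(f)$ and using $3+2\log40<14$ gives the claim. ∎

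**Exploiting additional knowledge about $f$.** Inequality (2) holds for any initial weights of total at most 1 with $\pi(f)>0$. For example, if $f$ is known to belong to a class $\mathcal H$ of monotone functions, uniform weights on $\mathcal H$ give at most $2\log|\mathcal H|+2m\log m+3m$ queries.

## 6 Lower bounds

We show that the term $m\log n$ in Thm. 4 is necessary. We also show that the cost per border point must grow with $m$.

### 6.1 Dependence on the number of variables.

**Lemma 5.** For all large $n$ and $4\le m\le2^{n/3}$,

$$Q(n,m)\ge\tfrac m8\log\tfrac n2-1.$$

*Proof.* Let $A_r=\binom r{\lfloor r/2\rfloor}$, and take the largest $r$ with $4A_r\le m$. Since $A_{r+1}\le2A_r$, we have $A_r>m/8$. Since $A_r\ge2^r/(r+1)$, we have $r\le n/2$ for large $n$.

Write inputs as $(a,y)\in\{0,1\}^r\times\{0,1\}^{n-r}$, and let $s=\lfloor r/2\rfloor$. For any map $\gamma$ from the points $a$ of weight $s$ to $[n-r]$, define

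$$f_\gamma(a,y)=\begin{cases}1&|a|>s,\\ y_{\gamma(a)}&|a|=s,\\ 0&|a|<s.\end{cases}$$

This function is monotone. Each of its border points has one of four forms:

- $(a,e_{\gamma(a)})$ with $|a|=s$;
- $(a,\mathbf 1-e_{\gamma(a)})$ with $|a|=s$;
- $(a,\mathbf 0)$ with $|a|=s+1$;
- $(a,\mathbf 1)$ with $|a|=s-1$.

So $m(f_\gamma)\le4A_r\le m$, and there are at least $(n/2)^{m/8}$ distinct such functions. For some fixing of its random bits, a learner identifies at least half of them. With $q$ queries it then has at most $2^q$ outputs, and the bound follows. ∎

### 6.2 Dependence on the size of the border.

We perturb the majority function at random so that few border points remain and they are hard to locate.

For a large integer $d$, consider $2d-1$ variables. Let $X$ and $Y$ be the layers of weight $d-1$ and $d$. Both have size $\ell_d=\binom{2d-1}d$, and every point of either layer has $d$ neighbors in the other. Let $p=p_d\in(0,1)$ be the solution of

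$$(1-p)^d=p.$$

Comparing the two sides at $p=1/d$ and at $p=(\ln d)/d$ shows that $1/d\le p\le(\ln d)/d$. Put $\mu=\mu_d=p\,\ell_d$.

**Lemma 6.** For all large $d$,

$$Q(2d-1,\lfloor40\mu\rfloor)\ge\frac\mu4\sqrt{\frac d{\ln d}}.$$

*Proof.* Form $A\subseteq X$ by including each point independently with probability $p$. Let $f_A(z)=1$ if $|z|\ge d+1$ or $z$ lies above a member of $A$, and $f_A(z)=0$ otherwise. Let $D$ be the set of false points in $Y$. The function $f_A$ differs from majority exactly on $A\cup D$. By the choice of $p$, we have $\mathbf E|A|=\mathbf E|D|=\mu$.

*The border is small.* All border points have weight between $d-2$ and $d+1$. There are five possibilities, and each has probability at most $p$ at any given point.

1. A point of weight $d-2$ is maximal false. This requires all its upper neighbors to be in $A$.
2. A point of $X$ is true.
3. A point $x\in X$ is maximal false. Then $x\notin A$, and each of its $d$ upper neighbors has one of its other $d-1$ lower neighbors in $A$. These $d$ sets of lower neighbors are disjoint. The probability is thus at most $(1-(1-p)^{d-1})^d\le(1-p)^d=p$.
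4. A point of $Y$ is false. True points of $Y$ are never minimal.
5. A point of weight $d+1$ is minimal true. This requires all its lower neighbors to be in $D$.

No layer has more than $\ell_d$ points, so $\mathbf E[m(f_A)]\le5\mu$.

*Concentration.* We have $\mathrm{Var}|A|\le\mu$. Each event $y\in D$ is independent of all but at most $d^2$ events $y'\in D$, counting $y'=y$. Hence $\mathrm{Var}|D|\le d^2\mu$. Let $\varepsilon=1/d$, and call $A$ *good* if

$$m(f_A)\le40\mu,\qquad|A|\ge(1-\varepsilon)\mu,\qquad|A|+|D|\le s:=2(1+\varepsilon)\mu.$$

Since $\mu$ is exponential in $d$, Markov's and Chebyshev's inequalities show that $A$ is good with probability at least $3/4$ for large $d$.

*Counting runs.* Take a learner with $q$ queries that succeeds with probability at least $1/2$ whenever $m(f)\le40\mu$. We may assume that it never repeats a query. For some fixing of its random bits, it identifies $f_A$ for a family of good sets $A$ of total probability at least $3/8$.

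A run of this deterministic learner is determined by the set of times at which the answer differs from majority. For good $A$ there are at most $s$ such times. So for any $t\in(0,1]$, the number of sets in the family is at most

$$\sum_{j\le s}\binom qj\le t^{-s}(1+t)^q\le t^{-s}e^{tq}.$$

Each good set has probability at most $p^{(1-\varepsilon)\mu}$. Take $t=2\sqrt p$. For large $d$ we have $t\le1$ and $p^{-2\varepsilon}\le d^{2/d}\le2$. Therefore

$$\frac38\le p^{(1-\varepsilon)\mu}(2\sqrt p)^{-2(1+\varepsilon)\mu}e^{2q\sqrt p}\le4^{-\mu}p^{-2\varepsilon\mu}e^{2q\sqrt p}\le2^{-\mu}e^{2q\sqrt p}.$$

It follows that $q\ge(\mu\ln2-1)/(2\sqrt p)\ge\mu/(4\sqrt p)$. The bound $p\le(\ln d)/d$ completes the proof. ∎

**Theorem 5.** There is a constant $c>0$ such that, for all large $n$ and $4\le m\le2^{n/3}$,

$$Q(n,m)\ge c\,m\left(\log n+\sqrt{\frac{\log m}{\log\log m}}\right).$$

*Proof.* Lemma 5 gives the first term. It also covers the second term when $m$ is bounded by a constant.

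For large $m$, take the largest $d$ with $40\mu_d\le m$. Since $p_{d+1}\le p_d$ and $\ell_{d+1}\le4\ell_d$, we have $\mu_d>m/160$. From $4^d/(4d^2)\le\mu_d\le4^d$ we get $d=(\frac12+o(1))\log m$, and in particular $2d-1\le n$. Adding irrelevant variables changes neither the size of the border nor the difficulty of learning. Lemma 6 now gives the second term. ∎

**Corollary 2.**

1. For every fixed $k$ and $4\le m\le n^k$, we have $Q(n,m)=\Theta(m\log n)$.
2. $c_n^\star=\Omega(\sqrt{n/\log n})$.

*Proof.* The first claim combines Thms. 4 and 5. For the second, a $c'$-competitive learner gives $Q(n,m)\le c'm$ for every $m$. Apply Thm. 5 with $m=\lfloor2^{n/3}\rfloor$. ∎

## 7 Conclusions

The standard way to learn a monotone function pays a factor $n$ over the size of its border. We showed that a factor $O(\log(mn))$ suffices, if each border point is sought from a suitably chosen point of the undecided band. For borders of polynomial size this is the exact order of the query complexity. For exponentially large borders, we showed that a factor polynomial in $n$ cannot be avoided.

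Two questions remain open. The first is the exponent of $c_n^\star$: for exponentially large borders, our bounds leave a gap between $\sqrt{n/\log n}$ and $n$ queries per border point. The second is whether the query bound of Thm. 4 can be reached within the running time of Thm. 3.
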